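\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\title{A sketched moving ellipsoid method with near-optimal query complexity for convex quadratically constrained minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex quadratically constrained quadratic programs whose $m$ constraints are accessed one at a time, through matrix-vector products. We introduce the Sketched Moving Ellipsoid Approximation (SMEA) method. It replaces the ball approximation of each constraint by a random low-rank quadratic model, which is built once and then tells the method which constraint to evaluate. Suppose that the Hessians have norm at most $L$ and that a solution lies within distance $R$ of the starting point. If products with factors of the Hessians are available, SMEA reaches accuracy $\epsilon$ in optimality and feasibility with $\Ot(m+\sqrt{mLR^2/\epsilon})$ queries. No constraint qualification is needed, and the bound does not depend on the dimension. With gradients alone the bound is $\Ot(m(LR^2/\epsilon)^{1/4}+\sqrt{mLR^2/\epsilon})$. Neither bound is attainable for general smooth convex constraints. For a strongly convex objective and bounded multipliers we obtain linear convergence. Finally, we prove lower bounds for all randomized algorithms. They match our bounds with factor access up to logarithmic factors, and our gradient-only bound when $m\le\sqrt{LR^2/\epsilon}$.
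\end{abstract}

\section{Introduction}

We study the convex quadratically constrained quadratic program (QCQP)
\begin{equation}\label{eq:qcqp}
\begin{array}{rl}
f^*=&\min\limits_{x\in\Y\subseteq\R^n}\; f(x):=\frac12x^TQ_0x+q_0^Tx\\[4pt]
&\text{subject to }\; h_i(x):=\frac12x^TQ_ix+q_i^Tx-b_i\le0\quad\forall i=1:m,
\end{array}
\end{equation}
where $\Y$ is a known closed convex set and $0\preceq Q_i\preceq LI$ for $i=0:m$. We are given a point within distance $R$ of a solution. Both $m$ and $n$ may be large. A method that handles one constraint at a time pays for each step with a product by one matrix. Our aim is to determine how many such products are needed.

\medskip
\noindent\textit{Motivation}. Singh and Necoara \cite{SinNec:24} proposed the stochastic moving ball approximation (SMBA) method for problems with many smooth constraints, with \eqref{eq:qcqp} as their main application. SMBA samples one constraint and replaces its curvature term $\frac12d^TQ_id$ by a multiple of $\|d\|^2$. Its steps are cheap, but its proved rates are $\Oh(k^{-1/2})$ for convex $f$ and $\Oh(k^{-1})$ for strongly convex $f$, under a linear regularity condition. Methods that evaluate all the constraints converge much faster, at $m$ times the cost per step.

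The main obstacle to combining these advantages is to find the violated constraints without evaluating the others. Stored ball approximations are of limited help, since $L\|d\|^2$ may exceed $d^TQ_id$ by an arbitrary factor. However, the curvature of a quadratic is the same at every point. It can therefore be measured once, with small \emph{relative} error in any fixed direction. We show that this information suffices to obtain the optimal complexity.

\medskip
\noindent\textit{Related work}. The moving balls method of \cite{AusTeb:10} uses all the constraints in each iteration. The accelerated methods of \cite[Section 2.3]{Nes:18} and \cite{ZhaLan:22} do the same and solve a subproblem built from the linearized constraints. They need $\Ot(m\sqrt{LR^2/\epsilon})$ individual gradients, or $\Ot(m\sqrt\kappa)$ for strongly convex problems with condition number $\kappa$. See \cite{AybWan:26,LinZha:26} for recent deterministic methods. Interior point methods \cite{NesNem:94} work with the entries of the matrices, and their cost depends on $n$. Methods that sample constraints \cite{Ned:11,NecSin:22,Xu:20,SinNec:24} have sublinear rates. The method of \cite{ChaNed:26} converges linearly up to a prescribed tolerance, with a stepsize that depends on this tolerance.

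The closest results are due to Carmon, Jambulapati, Jin and Sidford. They concern the maximum of $m$ convex functions that are $L$-smooth and $G$-Lipschitz, to which the constrained problem reduces by bisection. For $L=G=R=1$, they obtain $\Ot(m\epsilon^{-2/3}+\sqrt m\,\epsilon^{-1})$ queries in \cite{CJJS:21} and $\Ot(m\epsilon^{-1/3}+\epsilon^{-2})$ queries in \cite{CJJS:24}. In \cite{CJJS:21} they also prove that every randomized algorithm needs
\begin{equation}\label{eq:cjjs}
\Omega\Big(m(LR^2/\epsilon)^{1/3}+\sqrt{mLR^2/\epsilon}\Big)
\end{equation}
queries when $G$ is large. Thus many smooth constraints are harder than a smooth finite sum, whose complexity is $m+\sqrt{mLR^2/\epsilon}$ up to a logarithm \cite{WooSre:16}. The hard functions behind \eqref{eq:cjjs} are not quadratic. We know of no earlier dimension-free bound for \eqref{eq:qcqp} that improves on those for general smooth constraints.

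\medskip
\noindent\textit{Contributions}. We show that a convex QCQP given in factored form has the same query complexity as a finite sum, up to logarithms.

$(i)$ We design the Sketched Moving Ellipsoid Approximation (SMEA) method. If $Q_i=A_i^TA_i$ and products with $A_i^T$ are available, it solves \eqref{eq:qcqp} with $\Ot(m+\sqrt{mLR^2/\epsilon})$ queries (Theorem \ref{th:convex}). It needs no feasible starting point, Slater condition or linear regularity. In the strongly convex case with bounded multipliers, the bound is $\Ot(m+\sqrt{m\kappa})$ (Theorem \ref{th:strong}).

$(ii)$ With only the values and gradients used by SMBA, our method needs $\Ot(m(LR^2/\epsilon)^{1/4}+\sqrt{mLR^2/\epsilon})$ queries. For example, take $L=G=R=1$ and $\epsilon=1/m$. The best of the earlier bounds is then $m^{3/2}$, and general smooth constraints require $m^{4/3}$ queries. Our bounds are $\Ot(m^{5/4})$ with gradients and $\Ot(m)$ with factors.

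$(iii)$ We prove that the bounds in $(i)$ are optimal up to logarithmic factors among all randomized algorithms (Theorem \ref{th:lower}). The bound in $(ii)$ is optimal in the same sense when $m\le\sqrt{LR^2/\epsilon}$.

Several of our tools are known. The outer loop is an inexact accelerated proximal point method \cite{Gul:92,LMH:18}. The inner loop is related to non-Euclidean level methods \cite{BenNem:05} and to iterative refinement \cite{AKPS:19}. The models are Johnson--Lindenstrauss sketches \cite{JohLin:84}. Verifying the proposals of a sketch, so that the iterates stay independent of it, is an idea used in \cite{GLP:21,CJJS:24,LPTWY:25}. Our main step is to reduce \eqref{eq:qcqp} to a near-optimal number of tests that need the curvature terms only to relative accuracy.

\medskip
\noindent\textit{Content}. Section 2 states the assumptions and the query model. Section 3 describes SMEA and Section 4 analyzes it. Section 5 contains the lower bounds.

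\section{Notations and assumptions}

We write $\|\cdot\|$ for the Euclidean norm. A point $x\in\Y$ is an \emph{$\epsilon$-solution} of \eqref{eq:qcqp} if
\[
f(x)\le f^*+\epsilon\quad\text{and}\quad h_i(x)\le\epsilon\quad\forall i=1:m.
\]
The first assumption holds throughout.

\begin{assumption}\label{as:basic}
We have $0\preceq Q_i\preceq LI$ for $i=0:m$, and \eqref{eq:qcqp} has a solution $x^*$ with $\|x_0-x^*\|\le R$. The constants $L,R>0$ and the point $x_0\in\R^n$ are known.
\end{assumption}

\noindent The second one is needed only for linear convergence.

\begin{assumption}\label{as:strong}
For known $\mu>0$ and $\Lambda\ge0$, we have $Q_0\succeq\mu I$, and there is $\lambda^*\in\R^m_+$ with $\|\lambda^*\|_1\le\Lambda$ such that $f^*\le f(x)+\sum_i\lambda_i^*h_i(x)$ for all $x\in\Y$.
\end{assumption}

\noindent A \emph{gradient query} returns the value and the gradient of one of $f,h_1,\dots,h_m$ at one point of $\R^n$. If $Q_i=A_i^TA_i$, a \emph{factor query} returns $A_i^Tu$ for one index $i$ and one vector $u$. For a least-squares constraint or a sample covariance matrix, such a product is already part of a gradient evaluation.

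We count queries. Computations with stored vectors are not counted, and the convex subproblems defined by these vectors and by $\Y$ are solved exactly. The notation $\Ot$ hides powers of logarithms of $m$, of $1/\delta$, where $\delta\in(0,1/2)$ is the failure probability, of $(LR^2+R\|\nabla f(x_0)\|)/\epsilon$, and of the condition number.

We will reduce \eqref{eq:qcqp} to problems of the form
\begin{equation}\label{eq:minmax}
F^*=\min_{x\in\Y}\;F(x):=\max_{i=1:M}g_i(x),
\end{equation}
where $M=m+1$ and the $g_i$ are quadratics with $0\prec\mu I\preceq\nabla^2g_i\preceq L_FI$. We set $\kappa=L_F/\mu$ and denote the minimizer by $x_F$. Queries to the $g_i$ are defined as above.

\section{Sketched moving ellipsoid approximation algorithm}

We describe SMEA for problem \eqref{eq:minmax}. Fix a proximal parameter $\sigma$ such that
\begin{equation}\label{eq:sigma}
\max(\mu,L_F/M)\le\sigma\le L_F,
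\end{equation}
and define
\[
\bar L=L_F+\sigma,\qquad\bar\kappa=\bar L/\sigma,\qquad P_i=\nabla^2g_i+\sigma I,\qquad r_i(d)=\tfrac12d^TP_id.
\]
Then $2\le\bar\kappa\le1+\min(M,\kappa)$. Once the vectors $\nabla g_i(0)$ are stored, a product by $P_i$ costs one gradient query. For $y\in\R^n$, let
\[
\phi_i(x)=g_i(x)+\frac\sigma2\|x-y\|^2,\qquad\Phi=\max_i\phi_i,\qquad\bar y=\argmin_{x\in\Y}\Phi(x),\qquad\Phi^*=\Phi(\bar y).
\]
The Hessian of $\phi_i$ is $P_i$ for every $y$. We also use the moving ball step
\[
T(y)=\argmin_{x\in\Y}\;\max_i\big(g_i(y)+\langle\nabla g_i(y),x-y\rangle\big)+\frac{\bar L}2\|x-y\|^2.
\]

Let $p=\lceil\log_2M\rceil$ and $\vartheta=1/(8p)$. A \emph{probe} of $P_i$ is a centered Gaussian vector whose covariance lies between $(1-\vartheta)P_i$ and $(1+\vartheta)P_i$. For each $i$ we draw, only once, $\nu$ independent and identically distributed probes $\omega_{i1},\dots,\omega_{i\nu}$. The \emph{sketch} consists of the functions
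\[
\hat r_i(d)=\frac1{2\nu(1-\vartheta)^2}\sum_{j=1}^\nu\langle\omega_{ij},d\rangle^2.
\]
Replacing $\frac{\bar L}2\|d\|^2$ by $\hat r_i(d)$ turns a ball approximation into a possibly degenerate ellipsoid. Since $\hat r_i$ has low rank, it need not bound $r_i$ in all directions, and optimizing over this ellipsoid would exploit its kernel. We use it only to decide which functions to query.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Procedure Check$(d,s)$}, for $d\in\R^n$ and $s_1,\dots,s_M>0$:\\
Draw fresh independent $U_1,\dots,U_M$, uniform on $[0,1]$, and set $\theta_i=\max(\frac12,U_i^{1/p})$.\\
For $i=1:M$ repeat:\\
\hspace*{1.5em}If $\hat r_i(d)\ge\theta_is_i$, then query $P_id$, and return $i$ if $r_i(d)\ge\theta_is_i$.\\
Return ``none''.}}
\end{center}

\noindent The next procedure approximates $\bar y$. It uses the truncated barrier $\psi$ given by $\psi(t)=t-1-\ln t$ for $0<t\le1$ and $\psi(t)=0$ for $t\ge1$. This function is convex and continuously differentiable. Set
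\[
\alpha=\tfrac14\sqrt{\mu/\sigma},\qquad J=\lceil16\ln(32\bar\kappa^2/\alpha)\rceil.
\]

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Procedure Prox$(y)$}:\\
Set $w=T(y)$ and $\gamma=\frac{\bar L^2}{2\sigma}\|w-y\|^2$. If $\gamma=0$, return $w$.\\
Perform $J$ \emph{phases}, each made of Steps 1--3, and then return $w$.

\smallskip
1. Query all the $g_i$ at $w$, set $a=\gamma/16$, and define
\begin{align*}
s_i(x)&=\Phi(w)-a-\phi_i(w)-\langle\nabla\phi_i(w),x-w\rangle,\\
\Psi(x)&=\frac{\bar L}{2a}\|x-w\|^2+\sum_{i=1}^M\psi\Big(\frac{s_i(x)}{3\bar\kappa a}\Big),\\
C&=\{x\in\Y:\;\|x-w\|^2\le2a/\sigma,\;\;s_i(x)\ge a\;\;\forall i\}.
\end{align*}
2. While $C\ne\emptyset$ repeat:\\
\hspace*{1.5em}Compute $z=\argmin_{x\in C}\Psi(x)$ and call Check$(z-w,s(z))$.\\
\hspace*{1.5em}If the answer is ``none'', set $w\leftarrow z$ and go to Step 3.\\
\hspace*{1.5em}If the answer is $i$, add to $C$ the linear cut
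\begin{equation}\label{eq:cut}
s_i(x)\ge4r_i(z-w)+4\langle P_i(z-w),x-z\rangle.
\end{equation}
3. Set $\gamma\leftarrow15\gamma/16$.}}
\end{center}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1 (SMEA)}:\\
Choose $\sigma$ as in \eqref{eq:sigma} and integers $\nu,K$. Draw the probes and set $x_1=v_1=T(x_0)$.\\
For $k=1:K$ repeat:
\begin{align*}
y_k&=(x_k+\alpha v_k)/(1+\alpha),\\
x_{k+1}&=\text{Prox}(y_k),\\
v_{k+1}&=(1-\alpha)v_k+\alpha y_k+(x_{k+1}-y_k)/(4\alpha).
\end{align*}
Return $x_{K+1}$.}}
\end{center}

\noindent Since $\phi_i$ is quadratic, within a phase we have the identity
\begin{equation}\label{eq:identity}
\phi_i(x)=\Phi(w)-a-s_i(x)+r_i(x-w).
\end{equation}
The slack $s_i$ of the linearization is known exactly. Hence, to decide whether $z$ decreases $\Phi$ by $a$, we only have to compare the curvature term $r_i(z-w)$ with the known positive number $s_i(z)$.

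We say that the sketch is \emph{accurate at $d$} if
\[
r_i(d)\le\hat r_i(d)\le2^{1/p}r_i(d)\quad\forall i=1:M.
\]
The first lemma gives the cost and the accuracy of the sketch.

\begin{lemma}\label{lem:probe}
(i) A probe can be generated with one factor query, or with $\Oh(\sqrt{\bar\kappa}\ln(\bar\kappa p))$ gradient queries.

(ii) For any fixed $d$, the sketch is accurate at $d$ with probability at least $1-2Me^{-\nu\vartheta^2/8}$.
\end{lemma}

\begin{proof}
Let $u,u'$ be independent standard Gaussian vectors. If $\nabla^2g_i=A^TA$, then $A^Tu+\sqrt\sigma u'$ has covariance $P_i$. Without a factor, we use the polynomial $\pi$ from Appendix A. It has degree $\Oh(\sqrt{\bar\kappa}\ln(\bar\kappa p))$ and satisfies $|\pi(t)-\sqrt t|\le\vartheta\sqrt t/3$ on $[\sigma,\bar L]$. The vector $\pi(P_i)u$ has covariance $\pi(P_i)^2$, so it is a probe. This proves (i).

A chi-square variable with $\nu$ degrees of freedom satisfies $\Prob(|\chi^2_\nu/\nu-1|>\vartheta)\le2e^{-\nu\vartheta^2/8}$ \cite[Chapter 2]{Wai:19}. With the stated probability, we therefore have for all $i$
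\[
r_i(d)\le\hat r_i(d)\le\Big(\frac{1+\vartheta}{1-\vartheta}\Big)^2r_i(d)\le e^{4/(7p)}r_i(d)\le2^{1/p}r_i(d).\qedhere
\]
\end{proof}

\noindent A call of Check is \emph{correct} if it returns the smallest $i$ with $r_i(d)\ge\theta_is_i$, or ``none'' when no such $i$ exists. The correct answer does not depend on the probes. With fixed thresholds, many indices could lie just below the threshold and cause useless queries. The random thresholds prevent this.

\begin{lemma}\label{lem:check}
Fix $d$, $s$ and a sketch that is accurate at $d$. Then Check$(d,s)$ is correct, and its number $X$ of queries satisfies $\Prob(X\ge8j)\le2^{-j}$ for all integers $j\ge0$.
\end{lemma}

\begin{proof}
Correctness follows from $\hat r_i(d)\ge r_i(d)$. Let $t_i=r_i(d)/s_i$, $\pi_i=\Prob(\theta_i\le t_i)$ and $\hat\pi_i=\Prob(\theta_is_i\le\hat r_i(d))$. Accuracy gives $\hat\pi_i\le\min(1,2t_i^p)$. If $t_i\ge1/2$, then $\pi_i=\min(1,t_i^p)$. If $t_i<1/2$, then $t_i^p\le1/M$. In both cases $\hat\pi_i\le2\pi_i+2/M$. By independence of the thresholds,
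\[
\E[X]=\sum_{i=1}^M\hat\pi_i\prod_{l<i}(1-\pi_l)\le2\sum_{i=1}^M\pi_i\prod_{l<i}(1-\pi_l)+2\le4.
\]
The same bound holds for a scan that starts at any index. So, conditionally on any initial part of the scan, Markov's inequality shows that eight or more further queries occur with probability at most $1/2$. The claim follows by induction on $j$.
\end{proof}

\section{Convergence analysis of SMEA}

We first show that the moving ball step provides a good starting point and a computable bound on its gap.

\begin{lemma}\label{lem:ball}
Let $y\in\R^n$ and $w=T(y)$. Then
\begin{gather}
\Phi(w)+\frac{\bar L}2\|u-w\|^2\le F(u)+\frac{\bar L}2\|u-y\|^2\quad\forall u\in\Y,\label{eq:ball1}\\
\Phi(w)-\Phi^*\le\frac{\bar L^2}{2\sigma}\|w-y\|^2\le2\bar\kappa^2\sigma\|\bar y-y\|^2.\label{eq:ball2}
\end{gather}
\end{lemma}

\begin{proof}
The function minimized by $T(y)$ is $\bar L$-strongly convex and lies between $\Phi$ and $F+\frac{\bar L}2\|\cdot-y\|^2$. This gives \eqref{eq:ball1}. Taking $u=\bar y$ and expanding the squares, we get
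\[
0\le\Phi(w)-\Phi^*\le\bar L\langle\bar y-y,w-y\rangle-\frac\sigma2\|\bar y-y\|^2-\frac{\bar L}2\|w-y\|^2.
\]
Young's inequality gives the first bound in \eqref{eq:ball2}. Nonnegativity of the right-hand side gives $\|w-y\|\le2\|\bar y-y\|$, and hence the second bound.
\end{proof}

\noindent The next lemma is the key estimate. The gradients $\nabla\phi_i(w)$ may be arbitrarily large, so a cut may move $z$ very little. In that case it increases a slack by a constant factor, which the barrier records. As a result, the number of cuts depends on the sum of $\bar\kappa$ and $M$ rather than on their product.

\begin{lemma}\label{lem:cuts}
Each phase makes at most $N_0=\lceil1+128(\bar\kappa+M\ln(3\bar\kappa))\rceil$ calls of Check.
\end{lemma}

\begin{proof}
On the initial set $C$ we have $0\le\Psi\le\bar\kappa+M\ln(3\bar\kappa)$. It suffices to show that consecutive minimizers $z,z'$ satisfy $\Psi(z')-\Psi(z)\ge1/128$.

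Let $i$ be the index returned at $z$, and write $r=r_i(z-w)$, $s=s_i(z)$ and $s'=s_i(z')$. Since $z\in C$ and $\theta_i\ge1/2$,
\begin{equation}\label{eq:range}
a\le s\le2r\le\bar L\|z-w\|^2\le2\bar\kappa a.
\end{equation}
Optimality of $z$ gives $\langle\nabla\Psi(z),z'-z\rangle\ge0$. Every term of $\Psi$ is convex, so
\begin{equation}\label{eq:bregman}
\Psi(z')-\Psi(z)\ge\frac{\bar L}{2a}\|z'-z\|^2+D\Big(\frac{s'}{3\bar\kappa a},\frac s{3\bar\kappa a}\Big),
\end{equation}
where $D(t',t)=\psi(t')-\psi(t)-\psi'(t)(t'-t)\ge0$.

\smallskip
\noindent\textit{Case (i):} $\|z'-z\|^2\ge a/(64\bar L)$. Then the first term in \eqref{eq:bregman} is at least $1/128$.

\smallskip
\noindent\textit{Case (ii):} $\|z'-z\|^2<a/(64\bar L)$. From $\|P_i(z-w)\|^2\le2\bar Lr$ and \eqref{eq:range}, we get
\[
|\langle P_i(z-w),z'-z\rangle|\le\sqrt{ra/32}\le r/4.
\]
Since $z'$ satisfies \eqref{eq:cut}, it follows that $s'\ge3r\ge3s/2$. Let $t=s/(3\bar\kappa a)$, so that $3t/2\le1$ by \eqref{eq:range}. The function $D(\cdot,t)$ is nondecreasing on $[t,\infty)$. Hence the second term in \eqref{eq:bregman} is at least
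\[
D(3t/2,t)=\tfrac12-\ln\tfrac32>\tfrac1{128}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:prox}
If all the calls of Check are correct, then $x^+=\mathrm{Prox}(y)$ belongs to $\Y$ and satisfies
\begin{equation}\label{eq:prox}
\Phi(x^+)-\Phi^*\le\frac{\alpha\sigma}{16}\|\bar y-y\|^2.
\end{equation}
\end{lemma}

\begin{proof}
All the points $w$ lie in $\Y$. By \eqref{eq:ball2}, the inequality $\Phi(w)-\Phi^*\le\gamma$ holds initially. We show that each phase preserves it.

If the phase ends with the answer ``none'', then $r_i(z-w)<s_i(z)$ for all $i$. By \eqref{eq:identity}, we have $\Phi(z)\le\Phi(w)-\gamma/16$, as required.

Otherwise the phase ends with $C=\emptyset$, and we claim that $\Phi(w)-\Phi^*\le\gamma/2$. Suppose not, and let $x^\circ=w+(\bar y-w)/4\in\Y$. Strong convexity gives $\|\bar y-w\|^2\le2\gamma/\sigma$, so $\|x^\circ-w\|^2\le2a/\sigma$. We have $s_i(w)\ge-a$. By \eqref{eq:identity} and $\gamma/2=8a$, we also have
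\[
s_i(\bar y)\ge7a+r_i(\bar y-w)=7a+16r_i(x^\circ-w).
\]
Since $s_i$ is affine,
\[
s_i(x^\circ)=\tfrac34s_i(w)+\tfrac14s_i(\bar y)\ge a+4r_i(x^\circ-w)\quad\forall i.
\]
Thus $x^\circ$ lies in the initial set $C$. By convexity of $r_i$, it also satisfies every cut \eqref{eq:cut}. This contradicts $C=\emptyset$.

By \eqref{eq:ball2}, after $J$ phases we have $\gamma\le2e^{-J/16}\bar\kappa^2\sigma\|\bar y-y\|^2$, which gives \eqref{eq:prox}.
\end{proof}

\noindent We now derive the main recurrence.

\begin{lemma}\label{lem:rec}
Let $\mathcal E_k=F(x_k)-F^*+\frac\mu8\|v_k-x_F\|^2$. If all the calls of Check are correct, then
\[
\mathcal E_1\le L_F\|x_0-x_F\|^2\quad\text{and}\quad\mathcal E_{k+1}\le(1-\alpha/2)\,\mathcal E_k\quad\forall k\ge1.
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:ball1} with $y=x_0$ and $u=x_F$, because $\mu\le\bar L\le2L_F$.

For the second, write $y=y_k$, $G=\sigma(y-\bar y)$, $\hat G=\sigma(y-x_{k+1})$ and $u=(1-\alpha)v_k+\alpha y$. Recall that $\alpha^2=\mu/(16\sigma)$ and $\alpha\le1/4$. From \eqref{eq:prox} and strong convexity of $\Phi$, we obtain
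\begin{equation}\label{eq:r1}
\|\hat G-G\|^2\le\frac\alpha8\|G\|^2,\qquad F(x_{k+1})\le\Phi^*+\frac{\|G\|^2}{64\sigma}-\frac{\|\hat G\|^2}{2\sigma}.
\end{equation}
In particular, $\|\hat G\|^2\ge\|G\|^2/2$. Optimality of $\bar y$ and $\sigma\ge\mu$ give, for all $x\in\Y$,
\begin{align*}
F(x)&\ge F(\bar y)+\langle G,x-\bar y\rangle+\frac\mu2\|x-\bar y\|^2\\
&=\Phi^*+\langle G,x-y\rangle+\frac\sigma2\|y-\bar y\|^2+\frac\mu2\|x-\bar y\|^2
\ge\Phi^*+\langle G,x-y\rangle+\frac\mu4\|x-y\|^2.
\end{align*}
We apply this at $x_k$ and $x_F$ with weights $1-\alpha$ and $\alpha$. Using $x_k-y=\alpha(y-v_k)$, we get
\begin{equation}\label{eq:r2}
\Phi^*-F^*\le(1-\alpha)(F(x_k)-F^*)+\alpha\langle G,u-x_F\rangle-\frac{\alpha\mu}4\|y-x_F\|^2.
\end{equation}
Since $v_{k+1}=u-(4\alpha/\mu)\hat G$,
\begin{equation}\label{eq:r3}
\frac\mu8\|v_{k+1}-x_F\|^2=\frac\mu8\|u-x_F\|^2-\alpha\langle\hat G,u-x_F\rangle+\frac{\|\hat G\|^2}{8\sigma}.
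\end{equation}
Moreover, Young's inequality and \eqref{eq:r1} give
\[
\alpha\langle G-\hat G,u-x_F\rangle\le\frac{\alpha\mu}{16}\|u-x_F\|^2+\frac{\|G\|^2}{32\sigma}.
\]
We add \eqref{eq:r2}, \eqref{eq:r3} and the second inequality in \eqref{eq:r1}. The terms in $G$ and $\hat G$ total at most $\frac3{64\sigma}\|G\|^2-\frac3{8\sigma}\|\hat G\|^2\le0$. Hence
\[
\mathcal E_{k+1}\le(1-\alpha)(F(x_k)-F^*)+\Big(1+\frac\alpha2\Big)\frac\mu8\|u-x_F\|^2-\frac{\alpha\mu}4\|y-x_F\|^2.
\]
The result follows from $\|u-x_F\|^2\le(1-\alpha)\|v_k-x_F\|^2+\alpha\|y-x_F\|^2$ and $(1+\alpha/2)(1-\alpha)\le1-\alpha/2$.
\end{proof}

\noindent It remains to show that one sketch serves for the whole run.

\begin{theorem}\label{th:minmax}
Let $\|x_0-x_F\|\le R$ and $0<\epsilon\le L_FR^2/2$. Set
\[
K=\Big\lceil\frac2\alpha\ln\frac{L_FR^2}\epsilon\Big\rceil,\qquad N=KJN_0,\qquad\nu=\Big\lceil\frac8{\vartheta^2}\ln\frac{4MN}\delta\Big\rceil.
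\]
With probability at least $1-\delta$, SMEA returns $x_{K+1}\in\Y$ with $F(x_{K+1})-F^*\le\epsilon$, using $M\nu$ probes and $\Oh(N+\ln(1/\delta))$ further gradient queries. Moreover,
\[
N=\Oh\Big(M\sqrt{\frac\sigma\mu}\,\ln^2(2\kappa)\ln\frac{L_FR^2}\epsilon\Big),\qquad\nu=\Oh\Big(\ln^2M\,\ln\frac N\delta\Big).
\]
\end{theorem}

\begin{proof}
Consider an \emph{ideal run} that uses the same thresholds as SMEA but always receives the correct answer from Check. By Lemma \ref{lem:rec}, it ends with $\mathcal E_{K+1}\le\epsilon$. By Lemma \ref{lem:cuts}, it makes at most $N$ calls.

The input $(d_t,s_t)$ of its $t$-th call depends only on the thresholds of the earlier calls. In particular, it is independent of the probes. By Lemma \ref{lem:probe}(ii) and a union bound, the sketch is accurate at all the $d_t$ with probability at least $1-\delta/2$. On this event, Lemma \ref{lem:check} and induction on $t$ show that SMEA coincides with the ideal run.

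Let $X_t$ be the number of queries that Check makes on $(d_t,s_t)$ with the thresholds of call $t$. Set $X_t=0$ if this call does not exist or if the sketch is not accurate at $d_t$. Condition on the probes and on the earlier thresholds. By Lemma \ref{lem:check}, $X_t/8$ is then stochastically dominated by the number of fair coin tosses up to the first head. Hence $\sum_tX_t/8$ is dominated by the number of tosses up to the $N$-th head. For $H=\lceil\max(4N,8\ln(2/\delta))\rceil$, Hoeffding's inequality gives
\[
\Prob\Big(\sum_tX_t>8H\Big)\le e^{-H/8}\le\delta/2.
\]
The queries outside Check number $\Oh(MKJ)=\Oh(N)$. Finally, $\bar\kappa\le1+\min(M,\kappa)$ and $\alpha\ge1/(4\sqrt\kappa)$ give $J=\Oh(\ln(2\kappa))$ and $N_0=\Oh(M\ln(2\kappa))$.
\end{proof}

\noindent By stopping a run that exceeds its budget, we can make the query bound hold surely. Two choices of $\sigma$ are of interest, and both satisfy \eqref{eq:sigma}.
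\begin{enumerate}
\item Take $\sigma=\max(\mu,L_F/M)$. Then $M\sqrt{\sigma/\mu}=\max(M,\sqrt{M\kappa})$. The probes cost $\Ot(M)$ factor queries, or $\Ot(M\sqrt{\min(M,\kappa)})$ gradient queries.
\item Take $\sigma=L_F/\min(M,\sqrt\kappa)$. Then $M\sqrt{\sigma/\mu}=\max(M\kappa^{1/4},\sqrt{M\kappa})$. The probes cost $\Ot(M\kappa^{1/4})$ gradient queries.
\end{enumerate}

\subsection{Complexity of SMEA under convex objective}

We return to \eqref{eq:qcqp} and combine SMEA with bisection on the objective value.

\begin{theorem}\label{th:convex}
Let Assumption \ref{as:basic} hold and let $0<\epsilon\le LR^2$. With probability at least $1-\delta$, an $\epsilon$-solution of \eqref{eq:qcqp} can be computed with
\[
\Ot\Big(m+\sqrt{mLR^2/\epsilon}\Big)\text{ gradient queries and }\;\Ot(m)\text{ factor queries.}
\]
Without factor queries, it can be computed with the same probability using
\[
\Ot\Big(m(LR^2/\epsilon)^{1/4}+\sqrt{mLR^2/\epsilon}\Big)\text{ gradient queries.}
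\]
\end{theorem}

\begin{proof}
Replace $\Y$ by its intersection with the ball of center $x_0$ and radius $R$, which contains $x^*$. Set $\mu=\epsilon/(2R^2)$ and, for $t\in\R$, define
\[
F_t(x)=\max\big(f(x)-t,h_1(x),\dots,h_m(x)\big)+\frac\mu2\|x-x_0\|^2.
\]
This has the form \eqref{eq:minmax} with $L_F=L+\mu$ and $\kappa=1+2LR^2/\epsilon$. A factor of $Q_i+\mu I$ is obtained by stacking $A_i$ and $\sqrt\mu I$.

Run SMEA on $F_t$ with accuracy $\epsilon/4$ and fresh randomness, and denote its output by $x(t)$. Accept $t$ if $F_t(x(t))\le\epsilon/2$, which can be tested with $M$ queries. If $t\ge f^*$, then $F_t(x^*)\le\epsilon/4$. Thus a successful run rejects only values $t<f^*$.

Start the bisection from
\[
t_-=f(x_0)-R\|\nabla f(x_0)\|\le f^*,\qquad t_+=f(x_0)+R\|\nabla f(x_0)\|+LR^2/2\ge f^*,
\]
and test $t_+$ first. Replace $t_+$ by the midpoint when the midpoint is accepted, and replace $t_-$ otherwise. If all runs succeed, then $t_+$ is always accepted and $t_-\le f^*$. After logarithmically many runs, $t_+-t_-\le\epsilon/2$. Then $x(t_+)$ is an $\epsilon$-solution. We divide $\delta$ among the runs and apply Theorem \ref{th:minmax} with the two choices of $\sigma$ above.
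\end{proof}

\subsection{Complexity of SMEA under strongly convex objective}

In this case a single run on an exact penalty function suffices.

\begin{theorem}\label{th:strong}
Let Assumptions \ref{as:basic} and \ref{as:strong} hold, let $0<\epsilon\le LR^2$, and set $\kappa=(\Lambda+2)L/\mu$. With probability at least $1-\delta$, SMEA computes an $\epsilon$-solution $x$ with $\frac\mu2\|x-x^*\|^2\le\epsilon$, using
\[
\Oh\Big(\big(m+\sqrt{m\kappa}\big)\ln^2\kappa\,\ln\frac{\kappa\mu R^2}\epsilon+\ln\frac1\delta\Big)
\]
gradient queries after an initialization. The initialization takes $\Ot(m)$ factor queries or $\Ot(m\sqrt{\min(m,\kappa)})$ gradient queries, and its cost grows only doubly logarithmically in $1/\epsilon$. Alternatively, $\Ot(m\kappa^{1/4}+\sqrt{m\kappa})$ gradient queries suffice in total.
\end{theorem}

\begin{proof}
Let $V(x)=\max(0,h_1(x),\dots,h_m(x))$ and $F=f+(\Lambda+1)V$. This has the form \eqref{eq:minmax} with $L_F=(\Lambda+2)L$, and a query to one of its pieces costs at most two original queries. Assumption \ref{as:strong} gives $F(x)\ge f^*+V(x)$ on $\Y$, while $F(x^*)=f^*$. Hence $x_F=x^*$ and $F^*=f^*$.

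If $x\in\Y$ satisfies $F(x)\le f^*+\epsilon$, then $f(x)\le f^*+\epsilon$ and $V(x)\le\epsilon$. Strong convexity of $F$ gives $\frac\mu2\|x-x^*\|^2\le\epsilon$. The query bounds follow from Theorem \ref{th:minmax} with the two choices of $\sigma$.
\end{proof}

\section{Lower complexity bounds}

In this section an algorithm may be randomized and may perform arbitrary computations. Besides gradient and factor queries, it may query products $A_ix$. We impose no linear span condition on its iterates.

We use independent hard blocks, as is done for finite sums in \cite{WooSre:16}. The blocks must be quadratic, so we hide them by rotational invariance, in the spirit of the matrix-vector lower bounds in \cite{BHSW:20}. The first lemma says that few products with a random orthogonal matrix do not reveal its higher powers.

\begin{lemma}\label{lem:haar}
Let $O$ be a Haar distributed orthogonal $n_0\times n_0$ matrix and let $v$ be a fixed unit vector. Suppose that an algorithm makes at most $k$ adaptive products with $O$ or $O^T$ and outputs $x$ with $\|x\|\le1$. Let $j$ be an integer with $|j|>k$, and let $\ell=k+|j|<n_0$. Then
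\[
\E\big[\langle x,O^jv\rangle^2\big]\le\ell^{2|j|}\,\frac{\ell(\ell+1)}{n_0-\ell}.
\]
\end{lemma}

\begin{proof}
By the symmetry between $O$ and $O^T$, we may assume $j>0$. Pad the algorithm to exactly $k$ products. After $x$ is chosen, append the $j$ products of $O$ with $v,Ov,\dots,O^{j-1}v$.

We orthonormalize the queries, so that step $t$ produces a pair $u_t$, $w_t=Ou_t$ and both sequences are orthonormal. In a product with $O$, let $u_t$ be the normalized component of the query orthogonal to $u_1,\dots,u_{t-1}$. If this component is zero, take any unit vector orthogonal to them. Given the past and $u_t$, the answer $w_t$ is uniform on the unit sphere of $\{w_1,\dots,w_{t-1}\}^\perp$. In a product with $O^T$, the roles of $u_t$ and $w_t$ are exchanged.

If step $t$ uses $O$, call the numbers $\langle u_s,w_t\rangle$ with $s\le t$ \emph{fresh}. If it uses $O^T$, call the numbers $\langle u_t,w_s\rangle$ with $s\le t$ fresh. For $t>k$, also call $\langle x,w_t\rangle$ fresh. Each step produces at most $\ell+1$ fresh numbers, each with conditional second moment at most $1/(n_0-\ell)$. Hence their largest absolute value $\xi$ satisfies $\E[\xi^2]\le\ell(\ell+1)/(n_0-\ell)$.

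The vectors $v,\dots,O^{j-1}v$ lie in the span of $u_1,\dots,u_\ell$. Therefore $O^jv=(\sum_tw_tu_t^T)^jv$, and
\[
\langle x,O^jv\rangle=\sum_{t_1,\dots,t_j=1}^{\ell}\langle x,w_{t_1}\rangle\langle u_{t_1},w_{t_2}\rangle\cdots\langle u_{t_{j-1}},w_{t_j}\rangle\langle u_{t_j},v\rangle.
\]
We claim that every summand has a fresh factor.

\smallskip
\noindent\textit{Case (i):} Some index exceeds $k$. If $t_c$ is the first such index, then the factor containing $w_{t_c}$ at this position is fresh.

\smallskip
\noindent\textit{Case (ii):} All the indices are at most $k$. Since $j>k$, we have $t_c=t_{c'}$ for some $c<c'$. Let $t=\max(t_c,\dots,t_{c'})$. The summand contains factors $\langle u_s,w_t\rangle$ and $\langle u_t,w_{s'}\rangle$ with $s,s'\le t$, and one of them is fresh.

\smallskip
All factors have absolute value at most one, so $|\langle x,O^jv\rangle|\le\ell^j\xi$.
\end{proof}

\begin{lemma}\label{lem:residual}
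Fix $\rho\in(0,1)$, an integer $\tau\ge1$ and a constant $D>0$, and let $B=I-\rho O$. The following statements hold as $n_0\to\infty$.

(i) $\|B^{-1}v\|^2\to1/(1-\rho^2)$ in probability.

(ii) If an algorithm makes fewer than $\tau$ products with $O$ or $O^T$ and outputs $x$ with $\|x\|\le D$, then $\|Bx-v\|^2\ge(1-\rho^2)\rho^{2\tau}/2$ with probability tending to one, uniformly over such algorithms.
\end{lemma}

\begin{proof}
Lemma \ref{lem:haar} with $k=0$ shows that $\langle v,O^jv\rangle\to0$ in mean square for every $j\ne0$. Statement (i) follows by dominated convergence from
\[
\|B^{-1}v\|^2=\sum_{j,l\ge0}\rho^{j+l}\langle v,O^{l-j}v\rangle.
\]
For (ii), let $c=\sum_{j=1-\tau}^\tau\rho^{-j}O^jv$. Then, in probability,
\[
\langle c,v\rangle\to1,\qquad\|c\|^2\to\sum_{j=1-\tau}^\tau\rho^{-2j}\le\frac{\rho^{-2\tau}}{1-\rho^2}.
\]
Telescoping gives $B^Tc=\rho^{-\tau}O^\tau v-\rho^\tau O^{-\tau}v$. By Lemma \ref{lem:haar}, $\langle c,Bx\rangle\to0$ in probability, uniformly over the algorithms. We conclude from $\|Bx-v\|\ge\langle c,v-Bx\rangle/\|c\|$.
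\end{proof}

\begin{theorem}\label{th:lower}
Fix $m\ge1$, $0<\mu\le L$ and $R,\epsilon>0$. Suppose that an algorithm makes at most $S$ queries and returns an $\epsilon$-solution with probability at least $2/3$ on every instance, in every dimension, that satisfies Assumptions \ref{as:basic} and \ref{as:strong} with $\Lambda=2$. Then $S>m/4$. If $\mu\le L/(16m)$, then also
\begin{equation}\label{eq:lower}
S\ge\frac1{64}\sqrt{\frac{mL}\mu}\,\ln\frac{\mu R^2}{100\epsilon}.
\end{equation}
Consequently, an algorithm that succeeds with probability $2/3$ under Assumption \ref{as:basic} alone needs $\Omega(m+\sqrt{mLR^2/\epsilon})$ queries.
\end{theorem}

\begin{proof}
All our instances have $\Y=\R^n$ and $x_0=0$, and involve a large constant $\Gamma$.

For the first bound, let $n=1$ and $f(x)=\mu x^2/2$. Choose an index $i_0$ and a sign uniformly at random. Set $h_{i_0}(x)=\Gamma(R\pm x)$ and $h_i\equiv-1$ for $i\ne i_0$. For large $\Gamma$, both assumptions hold and every $\epsilon$-solution has the sign opposite to the chosen one. If $S\le m/4$, then $i_0$ is queried with probability at most $1/4$. The success probability is then at most $1/4+3/8<2/3$.

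To prove \eqref{eq:lower}, define
\[
\rho=1-2\sqrt{\frac{m\mu}L}\ge\frac12,\qquad
\tau=\Big\lfloor\frac18\sqrt{\frac L{m\mu}}\,\ln\frac{\mu R^2}{100\epsilon}\Big\rfloor,\qquad
\beta^2=\frac{R^2(1-\rho^2)}{4m}.
\]
If $\tau\le0$, then \eqref{eq:lower} follows from $S>m/4$. If $\tau\ge1$, it suffices to show that $S>m\tau/4$, since $m\tau/4\ge m(\tau+1)/8$.

\smallskip
\noindent\textit{The instance.} The variable is $x=(x^1,\dots,x^m,z)$, with $x^i\in\R^{n_0}$ and $z\in\R^m$. Let $O_1,\dots,O_m$ be independent Haar matrices, let $B_i=I-\rho O_i$, and set
\begin{gather*}
\zeta_i(x^i)=\frac L8\|B_ix^i-\beta v\|^2,\\
h_i(x)=\zeta_i(x^i)-\frac{m\mu}2\|x^i\|^2-\Gamma z_i,\qquad
f(x)=\frac\mu2\|x\|^2+\frac\Gamma m\sum_{i=1}^mz_i.
\end{gather*}
We have $B_i^TB_i=(1-\rho)^2I+\rho(I-O_i)^T(I-O_i)$ and $L(1-\rho)^2/4=m\mu$. Hence $Q_i=A_i^TA_i\preceq LI$, where $A_ix=\frac12\sqrt{L\rho}\,(I-O_i)x^i$. Any query to constraint $i$ can be answered with at most two products with $O_i$ or $O_i^T$, and $f$ does not depend on these matrices. Moreover,
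\begin{equation}\label{eq:lagr}
f(x)+\frac1m\sum_ih_i(x)=\frac1m\sum_i\zeta_i(x^i)+\frac\mu2\|z\|^2.
\end{equation}

\noindent\textit{The assumptions.} The point $\tilde x$ with $\tilde x^i=\beta B_i^{-1}v$ and $\tilde z_i=-m\mu\|\tilde x^i\|^2/(2\Gamma)$ makes every $h_i$ and $\zeta_i$ vanish. Since $\|\tilde x^i\|\le\beta/(1-\rho)$, relation \eqref{eq:lagr} gives $f^*\le\frac\mu2\|\tilde z\|^2=\Oh(\Gamma^{-2})$. Applying \eqref{eq:lagr} at $x^*$ and using $\zeta_i(x^i)\ge\frac{m\mu}2\|x^i-\tilde x^i\|^2$, we get $\|x^*-\tilde x\|=\Oh(\Gamma^{-1})$. Both estimates are uniform in $n_0$ and in the $O_i$.

Slater's condition holds, and stationarity in $z$ gives $\lambda_i^*=1/m+\mu z_i^*/\Gamma$. By Lemma \ref{lem:residual}(i), $\sum_i\|\tilde x^i\|^2\to R^2/4$ in probability. We can therefore fix $\Gamma$, independently of $n_0$, so that $f^*\le\epsilon$ and $\|\lambda^*\|_1\le2$ always hold, and $\|x^*\|\le R$ holds with probability tending to one.

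\smallskip
\noindent\textit{The query bound.} By \eqref{eq:lagr}, every $\epsilon$-solution satisfies
\begin{equation}\label{eq:need}
\frac1m\sum_i\zeta_i(x^i)\le3\epsilon.
\end{equation}
In particular, it satisfies $\|x^i\|\le\beta D$ for a constant $D$ independent of $n_0$. Suppose that $S\le m\tau/4$. Then at least $m/2$ blocks receive fewer than $\tau$ products.

Fix $i$ and treat the other matrices as internal randomness. Stop the algorithm if it requests a $\tau$-th product in block $i$. Output $x^i/\beta$ if it finishes without being stopped and $\|x^i\|\le\beta D$, and output $0$ otherwise. Lemma \ref{lem:residual}(ii) applies to this modified algorithm. Take a union bound over $i$. Outside an event of probability tending to zero, an $\epsilon$-solution returned by the algorithm must then satisfy
\[
\frac1m\sum_i\zeta_i(x^i)\ge\frac12\cdot\frac{L\beta^2}8\cdot\frac{(1-\rho^2)\rho^{2\tau}}2\ge\frac{\mu R^2\rho^{2\tau}}{32}\ge\frac{100\epsilon}{32}.
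\]
The second inequality uses $(1-\rho^2)^2\ge(1-\rho)^2=4m\mu/L$. The third uses $\rho\ge e^{-2(1-\rho)}$ and the definition of $\tau$. This contradicts \eqref{eq:need}. Hence the success probability tends to zero, although the instance satisfies the assumptions with probability tending to one. This proves \eqref{eq:lower}.

For the last statement, take $\mu=300\epsilon/R^2$ if this number is at most $L/(16m)$. Otherwise $\sqrt{mLR^2/\epsilon}<70m$, and the bound $S>m/4$, obtained with $\mu=L$, suffices.
\end{proof}

\section{Conclusions}

We have shown that convex QCQPs with factored Hessians have dimension-free randomized query complexity $m+\sqrt{mLR^2/\epsilon}$, up to logarithmic factors. In the strongly convex case with bounded multipliers, the complexity is $m+\sqrt{m\kappa}$ in the same sense. The method rests on replacing the moving balls by sketched ellipsoids, whose relative error is small enough to locate violated constraints throughout the run.

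Two questions remain open. With gradient queries alone and $m>\sqrt{LR^2/\epsilon}$, we do not know whether the term $m(LR^2/\epsilon)^{1/4}$ can be improved. Also, our bounds count queries rather than arithmetic operations. Each cut requires $\Ot(mn)$ operations for the sketch and the solution of a convex subproblem, and it would be useful to reach the same query bounds with steps as cheap as those of SMBA.

\appendix
\section{Polynomial approximation of the square root}

We use the following result \cite[Theorem 8.2]{Tre:13}. Suppose that a function is analytic and bounded in modulus by $W$ in the open Bernstein ellipse with parameter $\varrho>1$ around an interval. Then its Chebyshev truncation of degree $\ell$ has uniform error at most $2W\varrho^{-\ell}/(\varrho-1)$ on that interval.

The ellipse with foci $\sigma$ and $\bar L$ that passes through $0$ has parameter
\[
\varrho=\frac{\sqrt{\bar\kappa}+1}{\sqrt{\bar\kappa}-1}\ge e^{2/\sqrt{\bar\kappa}}.
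\]
Its interior lies in the open right half-plane, and $|\sqrt t|\le\sqrt{2\bar L}$ there. Since $2/(\varrho-1)\le\sqrt{\bar\kappa}$, the truncation $\pi$ satisfies
\[
|\pi(t)-\sqrt t|\le\sqrt{2\bar L\bar\kappa}\,e^{-2\ell/\sqrt{\bar\kappa}}\le\sqrt2\,\bar\kappa\,e^{-2\ell/\sqrt{\bar\kappa}}\sqrt t\quad\forall t\in[\sigma,\bar L].
\]
The choice $\ell=\lceil\frac12\sqrt{\bar\kappa}\ln(5\bar\kappa/\vartheta)\rceil$ gives the accuracy used in Lemma \ref{lem:probe}.

\end{document}
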